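\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{A Conservation Law for the Size of Graph Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the number of bits needed to approximate all cuts of a given graph depends on the accuracy $\eps$. For one prescribed $\eps\gg n^{-1/4}$, the worst case over $n$-vertex graphs is known to be $\Theta(n\log n/\eps^2)$ bits, the cost of writing down a sparsifier. We show that the factor $\log n$ is a total budget, which each graph must divide among all accuracies.

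We encode any graph with non-zero weights in $[1,2^n]$ as a single bit string. For each $\eps=2^{-j}\in[1/n,1/2]$, a prefix of length $s(\eps)$ determines a $(1\pm\eps)$ spectral approximation with $O(n/\eps^2)$ edges, and
\[
  \sum_\eps \eps^2 s(\eps)=O(n\log n).
\]
Thus every such graph has a ``for all'' sketch of $O(n/\eps^2)$ bits at $99\%$ of these accuracies, with the exceptions depending on the graph. The scheme uses shared randomness and polynomially many real arithmetic operations.

For $\eps\ge n^{-1/2+\gamma}$ with fixed $\gamma>0$, we prove a converse. Every way of dividing the budget is forced, up to constant factors, by some unweighted graph, even for cut queries. In the same range, schemes that must output a reweighted subgraph can be forced to pay $\Omega(n\log n/\eps^2)$ bits at all accuracies on a single graph.
\end{abstract}

\section{Introduction}

Bencz\'ur and Karger \cite{BK96} discovered that all the cuts of a graph can be approximated within factor $1\pm\eps$ by a sparse reweighted subgraph. Spielman and Teng \cite{ST11} extended the guarantee to the Laplacian quadratic form, and Batson, Spielman and Srivastava \cite{BSS12} brought the number of edges down to $O(n/\eps^2)$. Naming an edge takes $\Theta(\log n)$ bits, so such a sparsifier occupies $O(n\log n/\eps^2)$ bits.

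Andoni, Krauthgamer and Woodruff \cite{AKW14} (see also \cite{ACK16}) asked whether an arbitrary data structure, or \emph{sketch}, can be smaller. It can if each cut need only be answered correctly with high probability. In this ``for each'' model they achieved $\tilde O(n/\eps)$ bits, and the bound was later extended to spectral queries and to streams \cite{JS18,DGL24}. In the ``for all'' model, where all cuts must be preserved together, they proved a lower bound of $\Omega(n/\eps^2)$ bits. Carlson, Kolla, Srivastava and Trevisan \cite{CKST19} raised it to $\Omega(n\log n/\eps^2)$ for $\eps=\omega(n^{-1/4})$. This suggests that a ``for all'' sketch has nothing to gain over a list of edges.

Both lower bounds, however, choose the graph after seeing $\eps$: they use graphs of degree about $1/\eps^2$. Consider one such graph, say a random $D$-regular one, and vary $\eps$. For $\eps\gg D^{-1/2}$ it is approximated by a scaled clique. For $\eps\ll D^{-1/2}$ it can be stored exactly in far fewer than $n\log n/\eps^2$ bits. It is hard only near one accuracy. A user who holds a graph and wants to trade space for accuracy therefore faces a question that these bounds leave open: \emph{which tradeoffs between size and accuracy can a single graph force?} We answer it up to constant factors for $\eps\ge n^{-1/2+\gamma}$.

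\subsection{Our Contribution}

Logarithms are to base $2$, and $n$ is sufficiently large. For fixed $\gamma\in(0,1/2)$, let
\[
  \calE=\{2^{-j}: 1\le j\le\log n\},\qquad
  \calE_\gamma=\{\eps\in\calE:\eps\ge n^{-1/2+\gamma}\}.
\]
A \emph{sketching scheme} maps a graph $G$ on $[n]$ and an accuracy $\eps$ to a bit string, whose length may depend on both. An estimation algorithm answers queries from this string, $n$ and $\eps$. The two algorithms may share random coins. The sketch is \emph{correct} if every cut is reported within factor $1\pm\eps$.

\paragraph{Lower Bound.}
Choose any numbers $a(\eps)\ge0$ with $\sum_{\eps}a(\eps)\le\log n$. We show that for every scheme, some unweighted graph needs
\begin{equation}\label{eq:profile}
  \Omega\big((1+a(\eps))\cdot n/\eps^2\big)
\end{equation}
bits at all $\eps\in\calE_\gamma$ simultaneously (Theorem~\ref{thm:LB}). Concentrating $a$ on one accuracy gives the bound of \cite{CKST19}. Taking $a=0$ shows that the bound of \cite{AKW14} holds at all these accuracies for a single graph.

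\paragraph{Upper Bound.}
Our main result is that no graph is harder than this. We give one scheme whose sketch sizes $s_G(\eps)$ satisfy
\begin{equation}\label{eq:main}
  \sum_{\eps\in\calE}\eps^2 s_G(\eps)=O(n\log n)
\end{equation}
for every graph $G$ with non-zero weights in $[1,2^n]$ (Theorem~\ref{thm:UB}). Previously, $O(n\log n)$ was the bound on \emph{each term} of this sum. By \eqref{eq:main}, $s_G(\eps)=O(a(\eps)n/\eps^2)$ for some $a=a_G$ that sums to at most $\log n$, which matches \eqref{eq:profile}.

In particular, a graph can require a constant fraction of the worst-case size at only $O(1)$ accuracies in $\calE$. For any fixed $\eta>0$, it has sketches of $O(n/\eps^2)$ bits at all but $\eta\log n$ of them. For unweighted graphs of minimum degree $\Omega(n)$, the scheme uses $O(n\log n+n/\eps^2)$ bits at every $\eps\in\calE$ (Theorem~\ref{thm:dense}).

The sketches preserve the whole Laplacian quadratic form. They are prefixes of one string, so a receiver can improve the accuracy by reading further. Each one decodes to a weighted graph with $O(n/\eps^2)$ edges, to which any cut or flow algorithm can be applied.

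The decoded graph is not in general a subgraph of the input. Whether it helps to drop the subgraph requirement was already a concern of \cite{AKW14}, who showed that it does not reduce the worst-case order of the number of edges. For \eqref{eq:main} it is essential. Every scheme that outputs subgraphs has an input on which the sum is $\Omega(n\log^2n)$ (Theorem~\ref{thm:subgraph}).

We do not improve the worst case at a prescribed $\eps\gg n^{-1/4}$, which \cite{CKST19} rules out. We also leave open the exact set of tradeoffs for $\eps\le n^{-1/2+o(1)}$.

\subsection{Techniques}

\paragraph{Lower Bound.}
Our hard graph is bipartite, and its right side is the set of leaves of a tree. Each left vertex selects a random subtree and is joined to its leaves. Merging the leaves below each node of one level produces a graph of smaller degree, and cuts of the matching accuracy reveal most of the choices made at that level. The number of alternatives per choice sets the hardness of the level. The product of these numbers is at most $n$, which is why the budget is $\log n$.

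\paragraph{Upper Bound.}
A sparsifier can be viewed as about $n/\eps^2$ samples from a distribution on vertex pairs. A sample is expensive only if the decoder cannot predict it. Let $h(\eps)$ be the largest entropy of a distribution whose graph is $\eps$-close to $G$. The encoder may sample from this distribution in place of that of $G$. The decoder already holds a coarser approximation, and predicts using the distribution of largest entropy consistent with it. Its entropy is at most $h(16\eps)$. By convexity, the relative entropy between the two distributions is at most $h(16\eps)-h(\eps)$, and this is the cost of a sample. Since $0\le h\le2\log n$, these costs telescope.

Independent samples would lose a factor $\log n$ in the number of edges and cancel the gain. We therefore sample adaptively using barriers. The danger is that adaptivity might favor exactly the pairs that are expensive to name. We prevent this by making the inverse barrier matrices supermartingales in the positive semidefinite order. As a result, the expected probability of \emph{every} pair grows by at most a constant factor.

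Several ingredients come from earlier work. The barriers are those of \cite{BSS12}, and sampling according to them is due to Lee and Sun \cite{LS18}. Sending a sample at the cost of a relative entropy is due to Harsha, Jain, McAllester and Radhakrishnan \cite{HJMR10}. The convexity step is Csisz\'ar's Pythagorean inequality \cite{Csi75}. We prove the versions we need. Coding by prefixes is known as successive refinement \cite{EC91}. Charging progress to a bounded potential is familiar from weak regularity \cite{FK99,TTV09}, and following a separate path of approximations for each point resembles the interpolation method for chaining \cite{vH18}. For dense graphs, small sketches with additive error follow from \cite{FK99}, and a distinction between dense and sparse inputs for streaming Max-Cut is studied in \cite{LNSW26}.

\section{Lower Bounds}\label{sec:LB}

In this section $\gamma\in(0,1/2)$ is fixed, and implied constants may depend on it.

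\begin{theorem}\label{thm:LB}
Let $a:\calE_\gamma\to[0,\infty)$ satisfy $\sum_\eps a(\eps)\le\log n$. There is a distribution on unweighted bipartite graphs $G$ on $[n]$ such that, for every sketching scheme, the following holds with probability $1-o(1)$ over $G$ and the coins. For all $\eps\in\calE_\gamma$, the sketch of $G$ at accuracy $\eps$ is either incorrect or has $\Omega((1+a(\eps))n/\eps^2)$ bits.
\end{theorem}

\begin{theorem}\label{thm:subgraph}
Consider a scheme that decodes its sketch to a weighted graph $H$, and call the sketch correct only if $H$ is a reweighted subgraph of $G$ preserving all cuts within $1\pm\eps$. Let $G$ be the random graph $G(n,n^{-\gamma})$. With probability $1-o(1)$, for all $\eps\in\calE_\gamma$, the sketch is either incorrect or has $\Omega(n\log n/\eps^2)$ bits.
\end{theorem}

Suppose a scheme is correct with probability at least $3/4$ for each graph and accuracy. Averaging in either theorem gives one graph for which the conclusion holds with probability at least $3/4$ over the coins. On this graph the expected sketch length obeys the stated bound at every $\eps\in\calE_\gamma$.

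Both proofs use the following standard Khintchine-type estimate.

\begin{lemma}\label{lem:rows}
Suppose the weights of each cut in two weighted graphs on the same vertex set differ by at most $\Lambda$. Let $F$ be the difference of their adjacency matrices, with rows $F_u$. Then $\sum_u\|F_u\|_2\le10\Lambda$.
\end{lemma}

\begin{proof}
Let $y_v$ be independent and equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The variable $f_u=\sum_vF_{uv}y_v$ is independent of $y_u$. It has $\EX f_u^2=\|F_u\|_2^2/2$ and $\EX f_u^4\le3(\EX f_u^2)^2$, so H\"older's inequality gives $\EX|f_u|\ge\|F_u\|_2/\sqrt6$.

Let $x_u\in\{\pm1\}$ be the sign of $f_u$ if $y_u=0$, and let $x_u=0$ otherwise. Then
\[
  \EX[x^TFy]\ge\frac1{2\sqrt6}\sum_u\|F_u\|_2 .
\]
Let $L$ be the difference of the two Laplacians. The vectors $z=x\pm y$ have entries $\pm1$, so $|z^TLz|\le4\Lambda$ for both. Subtracting gives $|x^TLy|\le2\Lambda$. Finally, $x^TLy=-x^TFy$ because $x$ and $y$ have disjoint supports, and $4\sqrt6<10$.
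\end{proof}

\subsection{Sketch-size lower bound}

We prove Theorem~\ref{thm:LB}. Put $r=\lceil1/\gamma\rceil$ and $b=4^r$. Assign the accuracy $\eps=2^{-j}\in\calE_\gamma$ to the level $i=\max\{0,\lfloor(j-9)/r\rfloor\}$. Then
\begin{equation}\label{eq:level}
  b^i\ge4^{-9-r}/\eps^2,\qquad\text{and}\qquad \eps\, b^{i/2}\le2^{-9}\ \text{ if } i\ge1 .
\end{equation}
Let $k$ be the largest level, so $b^k\le n^{1-2\gamma}$ and $k\le\frac\gamma2\log n$. For $0\le i\le k$ define
\[
  c_i=1+\Big\lfloor\frac\gamma2\sum_{\eps\text{ at level }i}a(\eps)\Big\rfloor .
\]
These numbers sum to at most $1+\gamma\log n$.

The left side of $G$ has $p=\lceil n/2\rceil$ vertices. The right side consists of all sequences
\[
  (\sigma_0,\pi_1,\sigma_1,\dots,\pi_k,\sigma_k),\qquad \pi_i\in[b],\quad\sigma_i\in[2^{c_i}].
\]
There are at most $2n^{1-\gamma}\le n-p$ of them, and we pad with isolated vertices. For each left vertex $u$, level $i$ and tuple $(\pi_1,\dots,\pi_i)$, draw an independent uniform symbol $\omega_i(u,\pi_1,\dots,\pi_i)\in[2^{c_i}]$. Join $u$ to a sequence if $\sigma_i=\omega_i(u,\pi_1,\dots,\pi_i)$ for all $i$. Every left vertex has degree $b^k$.

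Now fix $\eps$, its level $i$, the coins of the scheme, and the symbols of all other levels. The graph is then determined by $\omega_i$, which is a uniformly random word of length $m=pb^i$.

\begin{claim}\label{cl:close}
If one string is a correct sketch at accuracy $\eps$ for the graphs of two words, then the words differ in at most $m/25$ positions.
\end{claim}

We first deduce the theorem. The binary entropy of $1/25$ is less than $1/4$, so a Hamming ball of radius $m/25$ has at most $2^{m/4}2^{c_im/25}\le2^{c_im/3}$ words. There are fewer than $2^{1+c_im/3}$ strings of length at most $c_im/3$. The probability that one of them is correct for $G$ is therefore at most
\[
  2^{1-c_im/3}\le2^{1-n/6}.
\]
Since $c_i\ge\frac\gamma4(1+a(\eps))$, the first part of \eqref{eq:level} gives $c_im/3=\Omega((1+a(\eps))n/\eps^2)$. A union bound over $\calE_\gamma$ proves Theorem~\ref{thm:LB}.

\begin{proof}[Proof of Claim~\ref{cl:close}]
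Suppose $i=0$. For a symbol $\sigma$, take the right vertices with $\sigma_0=\sigma$ together with the left vertices to which the first word assigns $\sigma$. This cut has weight zero in the first graph, hence also in the second. So the second word assigns $\sigma$ to these left vertices too, and the words are equal.

Suppose $i\ge1$. Both graphs have $pb^k$ edges, so their cuts differ by at most $2\eps pb^k$. This remains true after merging right vertices that agree up to and including $\sigma_i$. Let $\Delta_u\le b^i$ be the number of positions belonging to $u$ in which the words differ. After merging, row $u$ of the difference of the adjacency matrices has exactly $2\Delta_u$ non-zero entries, each equal to $\pm b^{k-i}$. Lemma~\ref{lem:rows} gives $\sum_u\sqrt{2\Delta_u}\le20\eps m$. By \eqref{eq:level},
\[
  \sum_u\Delta_u\le b^{i/2}\sum_u\sqrt{\Delta_u}\le15\eps b^{i/2}m\le m/25. \qedhere
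\]
\end{proof}

\subsection{Lower bound for subgraph sparsifiers}

We prove Theorem~\ref{thm:subgraph}. Let $D=n^{1-\gamma}$ and $c=10^{-6}$. With probability $1-o(1)$, all degrees of $G$ lie in $[D/2,2D]$. We show that in this case, any $H$ that preserves all cuts within $1\pm\eps$ has more than $cn/\eps^2$ edges.

Otherwise, at least $n/2$ vertices have at most $4c/\eps^2\le D/8$ neighbors in $H$. Each of them has weighted degree at least $D/4$ in $H$. For such a vertex $u$, subtract row $u$ of the adjacency matrix of $G$ from that of $H$. The entries at the $H$-neighbors of $u$ sum to at least $D/8$, so the resulting row has Euclidean norm at least $\eps D/(16\sqrt c)>60\eps D$. These norms add up to more than $30\eps nD$. This contradicts Lemma~\ref{lem:rows} with $\Lambda=\eps nD$.

Fix the coins and put $s=\frac12\gamma c\,n\log n/\eps^2$. A given graph with more than $cn/\eps^2$ edges is contained in $G$ with probability at most $2^{-2s}$. So with probability at least $1-2^{1-s}$, no string of length at most $s$ decodes to such a subgraph. A union bound over $\calE_\gamma$ completes the proof.

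\section{Sketching Algorithm}\label{sec:UB}

Write $L_G$ for the Laplacian of $G$, and $\|\cdot\|$ for the operator norm. Running times refer to exact real arithmetic, including logarithms, square roots and standard linear algebra. Sketch sizes are always counted in bits.

\begin{theorem}\label{thm:UB}
There are an absolute constant $C$ and polynomial-time sketching and estimation algorithms with shared coins, such that with probability at least $1-2^{-n}$ the following holds for all graphs $G$ on $[n]$ with non-zero weights in $[1,2^n]$. The sketching algorithm outputs one string. For every $\eps\in\calE$, the estimation algorithm reads its first $s_G(\eps)$ bits and outputs a weighted graph $H$ with at most $Cn/\eps^2$ edges, such that
\[
  (1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G .
\]
Moreover, $\sum_{\eps\in\calE}\eps^2s_G(\eps)\le Cn\log n$.
\end{theorem}

One choice of coins works for all graphs, so fixing it gives a deterministic, non-uniform scheme. Markov's inequality gives the following.

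\begin{corollary}
For every such $G$ and every $\eta>0$, we have $s_G(\eps)\le Cn/(\eta\eps^2)$ for all but at most $\eta\log n$ of the accuracies $\eps\in\calE$.
\end{corollary}

The construction works with unit vectors $v_e\in\R^d$, indexed by a set of size $N$ and known to both algorithms. For distributions $\nu$ and $M$ on the indices, let
\[
  A(\nu)=d\sum_e\nu(e)v_ev_e^T,\qquad
  \Ent(\nu)=\sum_e\nu(e)\log\frac1{\nu(e)},\qquad
  \KL(\nu\|M)=\sum_e\nu(e)\log\frac{\nu(e)}{M(e)} .
\]
We use the following lemma, whose proof is in Section~\ref{sec:send}.

\begin{lemma}\label{lem:send}
Suppose both parties know $\delta\in(0,1/2]$ and a distribution $M$ with $M(e)\ge1/(2N)$ for all $e$. The encoder also knows a distribution $\nu$ with $\|A(\nu)\|\le5$. There is a procedure with shared coins, running in time $\mathrm{poly}(N,d,1/\delta)$, in which the encoder declares failure with probability at most $1/2$. Otherwise it outputs a self-delimiting message of
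\[
  O\big(d\,\delta^{-2}(1+\KL(\nu\|M))\big)
\]
bits. From this message the decoder obtains the coefficients of a non-negative combination $\hat A$ of $O(d/\delta^2)$ of the matrices $v_ev_e^T$, with $\|\hat A-A(\nu)\|\le\delta$.
\end{lemma}

\subsection{Construction}

\paragraph{Sketching Algorithm.}
We may assume $G$ has an edge. Round its weights down to powers of $1+1/(8n)$, and from now on let $G$ and $w$ denote the rounded graph and weights. The sketch consists of a header followed by $J=\lfloor\log n\rfloor+6$ blocks.

To form the header, use the deterministic algorithm of \cite{BSS12}. It yields a reweighted subgraph with $O(n)$ edges whose Laplacian lies between $\frac34L_G$ and $L_G$. Delete its edges of weight below $1/(4n^2)$. This loses at most $\frac14L_G$, since the Laplacian of any single edge of $G$, taken with unit weight, is at most $L_G$. Round the remaining weights down to powers of two. The resulting Laplacian $L_0$ satisfies
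\[
  L_0\preceq L_G\preceq4L_0 .
\]
Its weights lie in $[1/(8n^2),n2^n]$, so it can be written in $O(n\log n)$ bits.

Let $d\le n$ be the rank of $L_0$, and identify its range with $\R^d$. Our index set consists of \emph{all} pairs $e=\{u,v\}$ that lie in a common connected component, so $N\le n^2$. With $b_e=\mathbf 1_u-\mathbf 1_v$, put
\[
  R_e=b_e^TL_0^{-1}b_e,\qquad v_e=L_0^{-1/2}b_e/\sqrt{R_e},
\]
where inverses are taken on the range. These objects depend only on $L_0$. Define also
\[
  \theta=\frac1d\sum_ew_eR_e=\frac1d\tr(L_0^{-1}L_G)\in[1,4],\qquad \mu(e)=\frac{w_eR_e}{\theta d}.
\]
Then $\mu$ is a distribution, and
\begin{equation}\label{eq:norm}
  L_G=\theta\,L_0^{1/2}A(\mu)L_0^{1/2},\qquad \tfrac14I\preceq A(\mu)\preceq4I .
\end{equation}
The header contains $L_0$ and an approximation $\hat\theta$ of $\theta$ with relative error at most $1/(8n)$.

Let $\delta_j=2^{-j}$. The lengths of the blocks are governed by the numbers
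\[
  h_j=\max\{\Ent(\nu):\|A(\nu)-A(\mu)\|\le\delta_j\}\quad(j\ge1),\qquad h_j=\log N\quad(j\le0).
\]
Block $j$ conveys a matrix $\hat A_j$. For $j=1,\dots,J$ it is built as follows.
\begin{enumerate}
\item \emph{Prediction.} Let $\calC_1$ be the set of all distributions. For $j\ge2$, let
\[
  \calC_j=\{\nu:\|A(\nu)-\hat A_{j-1}\|\le5\delta_j\}.
\]
By a fixed deterministic algorithm, find $M'_j\in\calC_j$ whose entropy is within $1/(2N^2)$ of the maximum over $\calC_j$. Set $M_j(e)=\frac12(M_j'(e)+1/N)$.
\item \emph{Target.} Find $\nu_j$ with $\|A(\nu_j)-A(\mu)\|\le\delta_j$ and $\Ent(\nu_j)\ge h_j-1$. Note that $\|A(\nu_j)\|\le5$.
\item \emph{Transmission.} Run Lemma~\ref{lem:send} on $(\delta_j,M_j,\nu_j)$ up to $n^4$ times, with fresh coins each time. Write down the number of the first successful attempt and its message. Let $\hat A_j$ be the matrix it conveys.
\end{enumerate}

\paragraph{Estimation algorithm.}
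Given $\eps=2^{-j}$, read the header and the first $j+6$ blocks. The prediction step uses only the header and earlier blocks, so the decoder can repeat it and decode the blocks in order. If $\hat A_{j+6}=\sum_e\alpha_ev_ev_e^T$, output the graph $H$ in which the pair $e$ has weight $\hat\theta\alpha_e/R_e$.

\subsection{Size and Correctness Guarantees}

There are $2^{O(n^2\log n)}$ rounded graphs. For each of them, the probability that some block fails in all its attempts is at most $J2^{-n^4}$. Hence, with probability at least $1-2^{-n}$, this happens for no graph. We assume so from now on.

By construction,
\begin{equation}\label{eq:acc}
  \|\hat A_j-A(\mu)\|\le2\delta_j\qquad\text{for all } j\ge 1.
\end{equation}
For $\eps=2^{-j}$, the error of $\hat A_{j+6}$ is at most $\eps/32$, which by \eqref{eq:norm} is a relative error of at most $\eps/8$. We have $L_H=\hat\theta L_0^{1/2}\hat A_{j+6}L_0^{1/2}$. Rounding $\theta$ and rounding the input weights each contribute a further relative error of at most $1/(8n)\le\eps/8$. So $H$ is a $(1\pm\eps)$ spectral approximation of the original graph, and it has $O(n/\eps^2)$ edges.

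The first two steps maximize a concave function over a convex set, with a separation oracle given by an eigenvector computation. Since $0\preceq A(\pi)\preceq dI$ for every distribution $\pi$, \eqref{eq:acc} shows that both sets contain $(1-\delta_j/d)\mu+(\delta_j/d)\pi$ for all $\pi$. They thus contain a copy of the simplex scaled by $1/\mathrm{poly}(n)$, and the ellipsoid method carries out both steps in polynomial time.

The size bound rests on the next lemma.

\begin{lemma}\label{lem:KL}
For every $j\ge1$, we have $\KL(\nu_j\|M_j)\le2+h_{j-4}-h_j$.
\end{lemma}

\begin{proof}
Let $M^*$ maximize the entropy over $\calC_j$. It has full support, because $\calC_j$ contains a distribution of full support. For $\nu\in\calC_j$, the derivative of the entropy at $M^*$ in the direction $\nu-M^*$ is non-positive. This says that
\begin{equation}\label{eq:pyth}
  \sum_e\nu(e)\log\frac1{M^*(e)}\le\Ent(M^*)\qquad\text{for all }\nu\in\calC_j .
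\end{equation}
Taking $\nu=M_j'$ gives $\KL(M'_j\|M^*)\le1/(2N^2)$. By Pinsker's inequality $\|M'_j-M^*\|_1\le1/N$, and so $M_j\ge M^*/2$ pointwise.

For $j\ge2$, \eqref{eq:acc} gives $\|\hat A_{j-1}-A(\mu)\|\le4\delta_j$. This has two consequences. First, $\nu_j\in\calC_j$. Second, $\|A(M^*)-A(\mu)\|\le9\delta_j\le\delta_{j-4}$, so $\Ent(M^*)\le h_{j-4}$. Both conclusions are trivial for $j=1$. Applying \eqref{eq:pyth} to $\nu_j$, we get
\[
  \KL(\nu_j\|M_j)\le1+\sum_e\nu_j(e)\log\frac1{M^*(e)}-\Ent(\nu_j)\le1+h_{j-4}-(h_j-1). \qedhere
\]
\end{proof}

The attempt number takes $O(\log n)$ bits. By Lemmas~\ref{lem:send} and~\ref{lem:KL}, block $i$ therefore has length
\begin{equation}\label{eq:block}
  \beta_i=O\big(n4^i(1+h_{i-4}-h_i)\big).
\end{equation}
The numbers $h_i$ are non-increasing and lie in $[0,\log N]$, so $\sum_{i=1}^J(h_{i-4}-h_i)\le4\log N$. Since $s_G(2^{-j})=O(n\log n)+\sum_{i\le j+6}\beta_i$, exchanging the order of summation yields
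\[
  \sum_{\eps\in\calE}\eps^2s_G(\eps)
  \le O(n\log n)+O\Big(\sum_{i=1}^J4^{-i}\beta_i\Big)
  \le O\big(n(\log n+J+\log N)\big)=O(n\log n).
\]
This proves Theorem~\ref{thm:UB}.

\section{Sending a Sparsifier at the Cost of Relative Entropy}\label{sec:send}

We now prove Lemma~\ref{lem:send}. Put
\[
  B=\sum_e\nu(e)v_ev_e^T\preceq\frac5dI,\qquad \rho=\frac\delta{32},\qquad T=\lceil36d/\rho^2\rceil .
\]

\subsection{Construction}

\paragraph{Sampling.}
The encoder maintains two matrices $X_t^+$ and $X_t^-$, starting from $X_0^\pm=I$. Claim~\ref{cl:super} will show that they stay positive definite. Write $Q_t^\pm=(X_t^\pm)^{-1}$.

In step $t=0,\dots,T-1$, let $g_t(e)$ be the smallest power of two that is at least
\[
  \max\{1,\ v_e^TQ_t^+v_e,\ v_e^TQ_t^-v_e\}.
\]
Let $\Gamma_t=\sum_e\nu(e)g_t(e)\ge1$, and draw $e_t$ from the distribution $q_t(e)=\nu(e)g_t(e)/\Gamma_t$. Define
\[
  Y_t=\frac{\rho}{g_t(e_t)}v_{e_t}v_{e_t}^T,\qquad \bar Y_t=\frac\rho{\Gamma_t}B,\qquad
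  X^\pm_{t+1}=X_t^\pm\mp(Y_t-\bar Y_t)+4\rho\bar Y_t .
\]
Given the past, the expectation of $Y_t$ is $\bar Y_t$.

\paragraph{Encoding.}
The draw from $q=q_t$ is carried out as follows. The shared coins supply a fresh sequence of independent samples from $M$. Give each index $e$ the class $k(e)=\lceil\log^+(q(e)/M(e))\rceil$, where $\log^+=\max\{\log,0\}$. Let $p_k$ be the $q$-probability of class $k$.

The encoder picks a class $k$ with probability $p_k$ and scans the shared sequence. It skips indices of other classes, and accepts an index $e$ of class $k$ with probability $q(e)/(2^kM(e))\le1$. The first accepted index is $e_t$. Given $k$, its law is $q$ conditioned on class $k$, so its overall law is $q$.

Let $\ell_t$ be its position in the sequence. The message contains the positive integers $\ell_t$ and $g_t(e_t)$ for every $t$, in a self-delimiting code that spends $O(1+\log z)$ bits on an integer $z$. It ends with an approximation $\hat\lambda$, of relative error at most $\rho$, to
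\[
  \lambda=d/\tau,\qquad\text{where }\tau=\rho\sum_{t<T}1/\Gamma_t .
\]

\paragraph{Decoding.}
The decoder looks up each $e_t$ in the shared sequence and outputs $\hat A=\hat\lambda\sum_tY_t$. It needs neither $\nu$ nor the matrices $X_t^\pm$.

\subsection{Accuracy Guarantee}

\begin{claim}\label{cl:super}
For all $t$ and both signs, $X_t^\pm\succ0$ always holds. Moreover, $\EX Q_t^\pm\preceq I$ and $\EX\tr\big((Q_t^\pm)^2\big)\le d$.
\end{claim}

\begin{proof}
Fix a sign, condition on the first $t$ steps, and write $Q=Q_t^\pm$. Let $P=Q^{1/2}Y_tQ^{1/2}$ and $\bar P=\EX P$. The choice of $g_t$ ensures $0\preceq P\preceq\rho I$, and so $0\preceq\bar P\preceq\rho I$. We have
\[
  X_{t+1}^\pm=Q^{-1/2}(I+K)Q^{-1/2},\qquad K=\mp(P-\bar P)+4\rho\bar P .
\]
Since $\|K\|\le\rho+4\rho^2\le1/2$, the new matrix is positive definite. Furthermore,
\[
  \EX K=4\rho\bar P,\qquad
  \EX K^2=\EX P^2-(1-16\rho^2)\bar P^2\preceq\rho\bar P .
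\]
For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$ and $(1+z)^{-2}\le1-2z+8z^2$. Therefore $S=(I+K)^{-1}$ satisfies $\EX S\preceq I$ and $\EX S^2\preceq I$.

Now $Q_{t+1}^\pm=Q^{1/2}SQ^{1/2}$, so its conditional expectation is at most $Q$. Using $\tr(Z^2)\le\tr(ZZ^T)$ with $Z=QS$, we also obtain
\[
  \EX\tr\big((Q_{t+1}^\pm)^2\big)=\EX\tr(QSQS)\le\EX\tr(Q^2S^2)\le\tr(Q^2).
\]
The claim follows by induction on $t$.
\end{proof}

Rounding up to a power of two loses a factor of at most two. Also $(v^TQv)^2\le v^TQ^2v$ for a unit vector $v$. The claim thus gives, for every $t$ and $e$,
\begin{equation}\label{eq:moments}
  \EX g_t(e)\le6,\qquad
  \EX\sum_e\nu(e)g_t(e)^2\le4\Big(1+\sum_\pm\EX\tr\big((Q_t^\pm)^2B\big)\Big)\le44 .
\end{equation}
In particular $\EX\Gamma_t\le6$. By Markov's inequality, with probability at least $5/6$,
\begin{equation}\label{eq:gamma}
  \sum_{t<T}\Gamma_t\le36T .
\end{equation}
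When \eqref{eq:gamma} holds, the Cauchy--Schwarz inequality and $\Gamma_t\ge1$ give $\rho T/36\le\tau\le\rho T$. Hence $\lambda\le\rho$, and $\hat\lambda$ can be written in $O(\log(1/\rho))$ bits.

Summing the updates gives
\[
  0\prec X_T^\pm=I\mp\Big(\sum_tY_t-\tau B\Big)+4\rho\tau B .
\]
Multiply by $\lambda$ and use $\lambda\tau B=A(\nu)$. This yields
\[
  \Big\|\lambda\sum_tY_t-A(\nu)\Big\|\le\lambda+4\rho\|A(\nu)\|\le21\rho .
\]
Replacing $\lambda$ by $\hat\lambda$ adds an error of at most $\rho(5+21\rho)\le6\rho$. So $\|\hat A-A(\nu)\|\le27\rho\le\delta$ whenever \eqref{eq:gamma} holds.

\subsection{Size Analysis}

Condition on the first $t$ steps. Given the class $k$, the position $\ell_t$ is geometric with mean $2^k/p_k$. Comparing $(p_k)$ with the distribution $(2^{-k-1})_{k\ge0}$ gives $\sum_kp_k\log(1/p_k)\le\sum_kp_k(k+1)$. By Jensen's inequality,
\[
  \EX\log\ell_t\le\sum_kp_k\Big(k+\log\frac1{p_k}\Big)\le1+2\sum_eq_t(e)k(e).
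\]
Let $x(e)=\log^+(\nu(e)/M(e))$. Since $q_t(e)\le\nu(e)g_t(e)$, we have $k(e)\le1+x(e)+\log g_t(e)$. The conditional expected number of bits written in step $t$ is therefore
\[
  O\Big(1+\sum_e\nu(e)g_t(e)x(e)+\sum_e\nu(e)g_t(e)^2\Big).
\]
Now average over the past. The numbers $x(e)$ are fixed, and the first bound in \eqref{eq:moments} holds for each $e$ separately. So the expectation is $O(1+\sum_e\nu(e)x(e))$. Finally,
\[
  \sum_e\nu(e)x(e)=\KL(\nu\|M)+\sum_e\nu(e)\log^+\frac{M(e)}{\nu(e)}\le\KL(\nu\|M)+1,
\]
because $\log^+z\le z$. The $T$ steps thus write $O(T(1+\KL(\nu\|M)))$ bits in expectation.

For the running time, $M\ge1/(2N)$ implies that every class has $2^k\le4N$. Hence $\EX\ell_t\le\sum_k2^k\le8N$.

The encoder declares failure in three cases: if \eqref{eq:gamma} is violated, if the steps write more than six times the above bound on their expected length, or if it scans more than $48NT$ samples in total. Each case has probability at most $1/6$. This proves Lemma~\ref{lem:send}.

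\section{Graphs of Large Minimum Degree}

The budget in Section~\ref{sec:UB} is really $\log N-\Ent(\mu)$, since $h_j\ge\Ent(\mu)$ for all $j$. When this quantity is small, we get a better bound at every accuracy.

\begin{theorem}\label{thm:dense}
Let $G$ be a simple unweighted graph of minimum degree at least $n/\kappa$, where $1\le\kappa\le n$. Then the scheme of Theorem~\ref{thm:UB} has $s_G(\eps)=O(n\log n+n\log(2\kappa)/\eps^2)$ for every $\eps\in\calE$.
\end{theorem}

\begin{proof}
By \eqref{eq:block}, it suffices to show that $\log N-\Ent(\mu)=O(\log 2\kappa)$. Let $D$ be the degree matrix. Let $\phi_i$ be orthonormal eigenvectors of the normalized adjacency matrix, with eigenvalues $\alpha_i$. The squared Frobenius norm of this matrix is at most $\kappa$, so at most $4\kappa$ eigenvalues exceed $1/2$.

The effective resistance of an edge $e$ in $G$ is
\[
  R_e^G=\sum_{i:\alpha_i<1}\frac{\langle\phi_i,D^{-1/2}b_e\rangle^2}{1-\alpha_i}.
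\]
The terms with $\alpha_i\le1/2$ contribute at most $4\kappa/n$. Let $r_e$ be the contribution of the other terms. Each term sums to $1$ over the edges, so $\sum_er_e\le4\kappa$.

Since $d\ge n/2$ and $R_e\le4R_e^G$, we have $\mu(e)\le\frac8n(4\kappa/n+r_e)$. Thus the edges with $r_e\le4\kappa/n$ have $\mu(e)\le64\kappa/n^2$, and the remaining edges have total mass at most $64\kappa/n$. It follows that
\[
  \log N-\Ent(\mu)\le\sum_e\mu(e)\log\big(n^2\mu(e)\big)\le\log(64\kappa)+\frac{128\kappa\log n}{n}=O(\log2\kappa). \qedhere
\]
\end{proof}

\end{document}
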